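# The cost of conditional independence in evidence theory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Evidence theory; Conditional independence; Multidimensional models; Description length

## Abstract

Conditional independence is used in evidence theory to make multidimensional belief functions small. We study how far this can succeed. First we prove that conditional non-interactivity is the least topologically closed semigraphoid concept implied by factorization under Dempster's rule.

We then count the bits needed, in the worst case, to specify all beliefs of a model to within a small fixed additive error. Consider junction trees with at most $q$ cliques, each having at most $q$ configurations. Dempster combinations of local basic assignments need only $q^{O(1)}$ bits. The Markov models of every semigraphoid concept implied by factorization need $2^{q^{\Omega(1)}}$ bits, and those of every concept consistent with marginalization need $2^{\Omega(q)}$. If the focal elements of the joint model have at most $k$ points, where $12\le k\le (q/4)^{1/3}$, the least possible costs under these two requirements are $q^{\Theta(\sqrt k)}$ and $q^{\Theta(k)}$. They are attained by non-interactivity and by the concept of Jiroušek and Vejnarová, respectively.

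## 1. Introduction—motivation

A probability distribution that is Markov on a junction tree is described by one table for each clique. A clique with $q$ configurations requires $q$ numbers. The corresponding table in evidence theory has about $2^q$ entries, and $q$ is already exponential in the number of variables in the clique.

Evidence theory also offers several competing meanings of the word "Markov". One can ask for a factorization under Dempster's rule, which is the basis of local computation [12,13]. One can ask for conditional non-interactivity [3,15], which has the semigraphoid properties. Jiroušek and Vejnarová [8], who sought efficient representations, rejected non-interactivity because two projective basic assignments need not have a non-interactive extension. They introduced a concept that is *consistent with marginalization*, meaning that it is free of this defect.

Their work raises the following question. Which of these formal requirements can be met by a concept whose models are small? We answer it for all concepts at once, allowing any method of representation and a fixed error in each degree of belief. Table 1 gives the answer. Factorized models avoid the second exponential. Repairing factorization so that it becomes a semigraphoid brings the second exponential back, and so does consistency with marginalization.

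**Table 1.** Worst-case number of bits for a fixed error $\varepsilon\le 1/40$, on trees with at most $q$ cliques of at most $q$ configurations. The last two rows give the minimum over all concepts with the stated property.

| Models | No restriction | Focal elements of at most $k$ points, $12\le k\le(q/4)^{1/3}$ |
|---|---|---|
| Dempster combinations of local assignments | $q^{O(1)}$ | $q^{O(1)}$ |
| Markov for a semigraphoid concept implied by factorization | between $2^{\Omega(q^{1/6})}$ and $2^{O(q)}$ | $q^{\Theta(\sqrt k)}$ |
| Markov for a concept consistent with marginalization | $2^{\Theta(q)}$ | $q^{\Theta(k)}$ |

The closest earlier comparisons of these concepts [3,6,7,8,15] concern exact identities and formal properties. Approximation by fewer focal elements also has a long history, see [16]. To our knowledge, neither line of work contains the characterization or the lower bounds proved here.

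Several tools come from other fields. Reducing the focal elements of a single factor is the sketching of coverage functions [1]; see [2] for recent work on sparsification. The square root in the upper bound comes from approximate inclusion–exclusion [9]. In the lower bound it comes from distributions that agree on small sets of coordinates [4,10,14].

After fixing the notions (Section 2), we characterize non-interactivity (Section 3). We then prove upper bounds (Section 4) and lower bounds (Section 5), and collect the results (Section 6).

## 2. Basic notions

### 2.1. Set notation and basic assignments

We use the notation of [8]. Variables $X_i$, $i\in N$, take values in finite sets $\mathbf X_i$, and $\mathbf X_K=\prod_{i\in K}\mathbf X_i$. We regard $\mathbf X_\emptyset$ as a single point. Projection to $\mathbf X_K$ is denoted by $\downarrow K$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is
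$$A\bowtie B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

A *basic assignment* $m$ is the law of a nonempty random set $R$, and its *focal elements* are the sets of positive mass. The marginal $m^{\downarrow K}$ is the law of $R^{\downarrow K}$. Two assignments are *projective* if their marginals on their common variables coincide. Plausibility, belief and commonality are
$$Pl(A)=\Pr(R\cap A\ne\emptyset),\qquad Bel(A)=1-Pl(A^c),\qquad Q(A)=\Pr(A\subseteq R).$$
The values of $Q$ on nonempty sets determine $m$ by Möbius inversion. Clearly
$$Q(A)\le Q^{\downarrow K}(A^{\downarrow K}).\tag{1}$$
We call $m$ *$k$-additive* if no focal element has more than $k$ points (cf. [5]). Probability distributions are the case $k=1$.

For basic assignments $a$ on $\mathbf X_K$ and $b$ on $\mathbf X_L$, *Dempster's rule* gives
$$(a\oplus b)(C)=c^{-1}\sum_{A\bowtie B=C}a(A)\,b(B)\qquad(C\ne\emptyset).$$
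Here $c$ is the total weight of the pairs with nonempty join, and it must be positive. The rule is commutative and associative, and for nonempty $C$
$$Q_{a\oplus b}(C)=c^{-1}\,Q_a(C^{\downarrow K})\,Q_b(C^{\downarrow L}).\tag{2}$$

### 2.2. Concepts of conditional independence

Unions of groups of variables are written by juxtaposition.

**Definition 1.** A *concept* $\perp$ specifies whether the statement $K\perp L\mid M\ [m]$ holds, for every finite system of finite variables, every basic assignment $m$ on it, and all disjoint $K,L,M$ with $K,L\neq\emptyset$. The answer may depend on $m$ only through $m^{\downarrow KLM}$.

Two concepts are of particular interest. *Conditional non-interactivity* (NI) requires
$$Q^{\downarrow KLM}(A)\,Q^{\downarrow M}(A^{\downarrow M})=Q^{\downarrow KM}(A^{\downarrow KM})\,Q^{\downarrow LM}(A^{\downarrow LM})\tag{3}$$
for all nonempty $A\subseteq\mathbf X_{KLM}$. The concept of Jiroušek and Vejnarová (JV) requires
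$$m^{\downarrow KLM}(A)\,m^{\downarrow M}(A^{\downarrow M})=m^{\downarrow KM}(A^{\downarrow KM})\,m^{\downarrow LM}(A^{\downarrow LM})\tag{4}$$
when $A=A^{\downarrow KM}\bowtie A^{\downarrow LM}$, and $m^{\downarrow KLM}(A)=0$ for the remaining sets.

**Definition 2.** We consider four properties of a concept $\perp$.

[a] It is a *semigraphoid* if, for each $m$,

- (A1) $K\perp L\mid M\Rightarrow L\perp K\mid M$,
- (A2) $K\perp LM\mid I\Rightarrow K\perp M\mid I$,
- (A3) $K\perp LM\mid I\Rightarrow K\perp L\mid MI$,
- (A4) $K\perp L\mid MI$ and $K\perp M\mid I\Rightarrow K\perp LM\mid I$.

[b] It *respects factorization* (is implied by it) if $K\perp L\mid M\ [m]$ holds whenever $m^{\downarrow KLM}=a\oplus b$ for basic assignments $a$ on $\mathbf X_{KM}$ and $b$ on $\mathbf X_{LM}$. The factors must have non-negative masses.

[c] It is *consistent with marginalization* if any two projective assignments on $\mathbf X_{KM}$ and $\mathbf X_{LM}$ have a common extension $m$ with $K\perp L\mid M\ [m]$.

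[d] It is *closed* if, on any fixed frame, the assignments satisfying a given statement form a topologically closed set.

Both NI and JV are semigraphoids ([3] and [8, Theorem 1]). JV is consistent with marginalization [8, Lemma 2 and Theorem 2]. NI is not, by an example of Studený reproduced in [8].

NI is closed because (3) is a polynomial identity in the masses. It also respects factorization. Indeed, the marginals of $a\oplus b$ on $KM$, $LM$ and $M$ are $a\oplus b^{\downarrow M}$, $a^{\downarrow M}\oplus b$ and $a^{\downarrow M}\oplus b^{\downarrow M}$, all with the same constant $c$. Hence (2) yields (3).

### 2.3. Multidimensional models and their cost

A *junction tree* is a tree whose nodes, called *cliques*, are sets $K_1,\dots,K_n$ covering $N$. No clique is contained in another, and the cliques containing any given index form a subtree. Deleting an edge leaves two subtrees. The unions $U,V$ of their cliques are the *sides* of the edge, and $U\cap V$ is its *separator*.

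**Definition 3.** An assignment $m$ is *$\perp$-Markov* on a junction tree if
$$(U\setminus V)\perp(V\setminus U)\mid U\cap V\ [m]$$
for the sides of every edge. It is a *network* on sets $K_1,\dots,K_n$, which need not form a junction tree, if $m=a_1\oplus\dots\oplus a_n$ for basic assignments $a_j$ on $\mathbf X_{K_j}$.

We measure errors by the distance $\max_A|Pl(A)-Pl'(A)|$, where $A$ ranges over all subsets of the joint frame. Using $Bel$ gives the same distance.

**Definition 4.** The *$\varepsilon$-cost* of a class of basic assignments on a fixed frame is $\log_2$ of the least number of real set functions such that the plausibility of each member is within distance $\varepsilon$ of one of them.

Up to rounding, this is the number of bits used by the best representation with error $\varepsilon$.

Let $C_\perp(n,q,k)$ be the largest $\varepsilon$-cost of the class of $k$-additive $\perp$-Markov assignments, over all junction trees with at most $n$ cliques and $|\mathbf X_{K_j}|\le q$. The value $k=\infty$ means no restriction. Let $C_\oplus(n,q)$ be the corresponding quantity for networks with at most $n$ factors. Throughout, $q\ge2$ and $0<\varepsilon\le1/40$ is fixed. Constants in asymptotic notation may depend on $\varepsilon$ only.

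## 3. Factorization and the semigraphoid properties

### 3.1. Background

Factorization itself is not a semigraphoid. The following example, modelled on the correlations of Popescu and Rohrlich [11], shows why.

**Example 1.** Let $X_1,X_2,Y$ be binary and let $Z$ take values in $\{1,2\}\times\{0,1\}$. Draw independent uniform bits $x_1,x_2,u$, and let $m$ be the law of
$$\{(x_1,x_2,(1,x_1),u),\ \ (x_1,x_2,(2,x_2),u+x_1x_2)\}$$
in the frame of $X_1X_2ZY$, with addition modulo 2. This set is the join of the independent random sets
$$\{x_2\}\times\{(1,0),(1,1),(2,x_2)\},\qquad \{x_1\}\times\{((1,x_1),u),((2,0),u),((2,1),u+x_1)\}.$$
So $X_2\perp X_1Y\mid Z$ holds by factorization, and by symmetry so does $X_1\perp X_2Y\mid Z$. Properties (A1)–(A4) then give $X_1X_2\perp Y\mid Z$.

Suppose there were a corresponding factorization $m=a\oplus b$. For each $x=(x_1,x_2)$, some focal element $A_x$ of $a$ contains both $(x,(1,x_1))$ and $(x,(2,x_2))$. Let $B$ be a focal element of $b$. If $B^{\downarrow Z}$ contains $(1,x_1)$ or $(2,x_2)$, then $A_x\bowtie B$ is a focal element of $m$ with value $x$. Thus $B$ has exactly one value of $Y$ over each of these two points, and
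$$y(1,x_1)+y(2,x_2)=x_1x_2 .$$
Starting from any point of $B^{\downarrow Z}$, we obtain this equation for all four $x$. Adding the four equations gives $0=1$.

The semigraphoid properties therefore force additional statements. We now show that, up to limits, they force exactly non-interactivity.

### 3.2. Characterization of non-interactivity

The first step is that every non-interactive assignment factorizes after values of the conditioning variables are deleted at random.

**Lemma 1.** *Let $m$ on $\mathbf X_{KLM}$ satisfy (3). There is a basic assignment $\tau$ on $\mathbf X_M$ with $\tau(\mathbf X_M)>0$ such that $m\oplus\tau=a\oplus b$ for basic assignments $a$ on $\mathbf X_{KM}$ and $b$ on $\mathbf X_{LM}$.*

**Proof.** Let $\kappa$ be the least positive value of $Q^{\downarrow M}$, and put $\delta=\kappa\,2^{-|\mathbf X_M|}$. Keep each point of $\mathbf X_M$ independently with probability $\delta$, and let $\tau$ be the law of the resulting set, given that it is nonempty. Its commonality at a nonempty set $T$ is proportional to $\delta^{|T|}$.

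For nonempty $S,T\subseteq\mathbf X_M$ put
$$h(T)=\frac{\delta^{|T|}}{\max\{Q^{\downarrow M}(T),\kappa\}},\qquad \sigma(S)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}h(T).$$
The term $T=S$ is at least $\delta^{|S|}$. There are fewer than $2^{|\mathbf X_M|}$ other terms, each of modulus at most $\delta^{|S|+1}/\kappa$. Hence $\sigma(S)>0$. After normalization, $\sigma$ is a basic assignment whose commonality is proportional to $h$.

For every nonempty $A$ we have
$$Q^{\downarrow KM}(A^{\downarrow KM})\,Q^{\downarrow LM}(A^{\downarrow LM})\,h(A^{\downarrow M})=Q(A)\,\delta^{|A^{\downarrow M}|}.$$
If $Q^{\downarrow M}(A^{\downarrow M})>0$, this is (3). Otherwise both sides vanish by (1). By (2),
$$m\oplus\tau=m^{\downarrow KM}\oplus(m^{\downarrow LM}\oplus\sigma).\qquad\square$$

Since $\delta$ is small, $m\oplus\tau$ may be far from $m$. The second step undoes almost all of the deletion, by carrying out rejection sampling within the semigraphoid rules.

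**Lemma 2.** *Let $\perp$ be a semigraphoid that respects factorization. Let $\mu$ be a basic assignment on $\mathbf X_{KLM}$, and $\tau$ one on $\mathbf X_M$ with $\tau(\mathbf X_M)>0$. Suppose that $\mu\oplus\tau=a\oplus b$, with $a$ on $\mathbf X_{KM}$ and $b$ on $\mathbf X_{LM}$. Then for every $\eta\in(0,1)$*
$$K\perp L\mid M\ \ \big[(1-\eta)\mu+\eta(\mu\oplus\tau)\big].$$

**Proof.** Write $X,Y,Z$ for the groups $X_K,X_L,X_M$. Let $c\le1$ be the normalizing constant of $\mu\oplus\tau$. Choose $r\ge2$ so large that
$$p=1-\eta^{1/(r-1)}\le\tau(\mathbf X_M).$$

*Step 1: an extension of the model.* Introduce a binary variable $F$. Define $\hat\tau$ on $ZF$ by giving mass $cp$ to $\mathbf X_M\times\{1\}$, mass $\tau(\mathbf X_M)-cp$ to $\mathbf X_M\times\{0\}$, and mass $\tau(T)$ to $T\times\{0\}$ for $T\ne\mathbf X_M$.

A random set with law $\hat\mu=\mu\oplus\hat\tau$ has the form $R\times\{f\}$. Here $R$ has law $\mu\oplus\tau$, and $f=1$ with probability $p$. Given $f=1$, the set $R$ has law $\mu$.

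Take $r$ independent copies $R_i\times\{f_i\}$ on new variables $X^iZ^iY^iF^i$, and form their Cartesian product. Write $\vec X$ for $X^1\cdots X^r$, and similarly for the other groups. Put $W=\vec Z\vec F$.

Let $I(\vec f)$ be the first $i<r$ with $f_i=1$, or $r$ if there is none. Extend each point of the product by setting
$$(X,Z,Y)=(X^I,Z^I,Y^I).$$
The projection of the extended random set to $XZY$ is $R_I$. Given $I<r$, its law is $\mu$. The event $I=r$ has probability $(1-p)^{r-1}=\eta$ and is independent of $R_r$. So $R_I$ has the law in the statement, and it suffices to prove $X\perp Y\mid Z$ in the extended model. We use (A1) without mention.

*Step 2: $\vec Y\perp\vec X\mid W$.* The marginal on $\vec X\vec Z\vec Y$ is the combination of $r$ copies of $a$ with $r$ copies of $b$. The marginal on $\vec X\vec Z\vec Y\vec F$ is the combination of $r$ copies of $\mu$ with $r$ copies of $\hat\tau$. Therefore
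$$\vec Y\perp\vec X\mid\vec Z,\qquad \vec F\perp\vec X\vec Y\mid\vec Z .$$
By (A3), the second statement gives $\vec Y\perp\vec F\mid\vec X\vec Z$. Together with the first, (A4) gives $\vec Y\perp\vec X\vec F\mid\vec Z$. Another application of (A3) finishes this step.

*Step 3: $X\perp Y\mid ZW$.* A group that is a function of the conditioning variables is conditionally independent of any other group. Indeed, the relevant marginal factorizes, one factor having the graph of the function as its only focal element. Consequently
$$\vec Y\perp XZ\mid\vec XW,\qquad XZ\perp Y\mid\vec YW .$$
The first statement and Step 2 give $\vec Y\perp XZ\mid W$ by (A4) and (A2). This and the second statement give $XZ\perp Y\mid W$ in the same way. Now apply (A3).

*Step 4: $X\perp W\mid Z$.* For a vector $\vec f$ and nonempty sets $T_1,\dots,T_r\subseteq\mathbf X_M$, put $i=I(\vec f)$. Give the set
$$C=\{(z_i,\vec z,\vec f):\vec z\in T_1\times\dots\times T_r\}$$
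in the frame of $ZW$ the weight
$$w(C)=\hat\tau(T_i\times\{f_i\})\prod_{l\ne i}\hat\mu^{\downarrow ZF}(T_l\times\{f_l\}).$$

Consider the outcome in which the flags are $\vec f$, the set $R_i$ arises as $B\bowtie T_i$ from a focal element $B$ of $\mu$, and $R_l^{\downarrow Z}=T_l$ for $l\neq i$. Its probability is $c^{-1}\mu(B)w(C)$ if $B^{\downarrow Z}\cap T_i\ne\emptyset$, and zero otherwise. In this outcome, the projection of the extended random set to $XZW$ is $B^{\downarrow XZ}\bowtie C$. This join is nonempty exactly when $B^{\downarrow Z}\cap T_i\ne\emptyset$. Hence the marginal on $XZW$ is the Dempster combination of $\mu^{\downarrow XZ}$ with the normalized weights $w$, which proves this step.

Steps 3 and 4 give $X\perp YW\mid Z$ by (A4), and (A2) completes the proof. $\square$

**Theorem 1.** *Let $\perp$ be a semigraphoid that respects factorization. Every NI-Markov assignment $m$ is a limit of assignments that are $\perp$-Markov on the same junction tree, and whose focal elements are subsets of focal elements of $m$.*

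**Proof.** For each edge $e$, Lemma 1 gives an assignment $\tau_e$ on its separator such that $m\oplus\tau_e$ factorizes over the two sides of $e$. Let $\iota_e$ give mass one to the whole frame of this separator. For $0<\theta<1$ put
$$\nu_e=(1-\theta)\iota_e+\theta\tau_e,\qquad m_\theta=m\oplus\bigoplus_e\nu_e .$$
Then $m_\theta\to m$ as $\theta\to0$, and each focal element of $m_\theta$ is a subset of one of $m$.

Fix $e$ and put $\mu=m\oplus\bigoplus_{e'\ne e}\nu_{e'}$. Every separator lies in a clique, and hence in a side of $e$. So $\mu\oplus\tau_e$ still factorizes over these sides. Moreover, $m_\theta=\mu\oplus\nu_e$ is a mixture of $\mu$ and $\mu\oplus\tau_e$ with both weights positive. By Lemma 2, $m_\theta$ satisfies the statement belonging to $e$. $\square$

**Corollary 1.** *NI is the least closed semigraphoid concept that respects factorization.*

**Proof.** NI has these three properties by Section 2.2. Let $\perp$ have them too. Theorem 1, applied to $m^{\downarrow KLM}$ and the tree with cliques $KM$ and $LM$, shows that (3) implies $K\perp L\mid M\ [m]$. $\square$

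## 4. Short descriptions

### 4.1. Networks

**Lemma 3.** *$C_\oplus(n,q)\le(nq)^{O(1)}$.*

**Proof.** We first reduce the number of focal elements in one factor, by importance sampling as in [1]. For non-negative weights $a$ write $pl_a(E)=\sum_{A\cap E\ne\emptyset}a(A)$. Let $q'\le q$ be the number of points with $pl_a(\{x\})>0$. Then
$$\pi(A)=\frac1{q'}\sum_{x\in A}\frac{a(A)}{pl_a(\{x\})}$$
is a probability distribution on the focal elements.

Put $\gamma=\varepsilon/(10n)$ and $s=\lceil3q(q+1)/\gamma^2\rceil$. Draw $s$ sets independently from $\pi$, and let each draw $A$ contribute the weight $a(A)/(s\pi(A))$ to a new factor $a'$. Then $pl_{a'}(E)$ has mean $pl_a(E)$. If $A$ meets $E$, we have $a(A)/\pi(A)\le q\,pl_a(E)$. By Chernoff's bound, the inequality
$$|pl_{a'}(E)-pl_a(E)|\le\gamma\,pl_a(E)\tag{5}$$
fails with probability at most $2e^{-\gamma^2s/(3q)}<2^{-q}$. Hence some $a'$ satisfies (5) for all $E$.

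The unnormalized plausibility of an event $E$ in a network is
$$\sum_{(A_1\bowtie\dots\bowtie A_n)\cap E\ne\emptyset}a_1(A_1)\cdots a_n(A_n).$$
With the other factors fixed, this is a non-negative linear combination of values of $pl_{a_j}$. Replacing the factors one by one therefore multiplies it by a number between $(1-\gamma)^n$ and $(1+\gamma)^n$. The same applies to the normalizing constant, which is the case $E=\mathbf X_N$. So plausibilities change by at most
$$\Big(\frac{1+\gamma}{1-\gamma}\Big)^n-1\le\varepsilon/2 .$$

The focal elements of the new factors can be listed in $O(nsq)$ bits. Their weights may be arbitrarily small and still matter, so we describe them indirectly. The network is the image of a distribution $P$ on the tuples $(A_1,\dots,A_n)$ with nonempty join, where $P$ is proportional to $\prod_j a'_j(A_j)$. Identify each tuple with its indicator vector in $\{0,1\}^{ns}$.

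Open half-spaces cut out only $2^{O(n^2s^2)}$ subsets of this cube. By Hoeffding's inequality, there is a list of $O(n^2s^2/\varepsilon^2)$ tuples whose frequencies approximate $P$ to within $\varepsilon/4$ on all these subsets. We record this list as well.

If $P$ and $P'$ have the same focal elements in each factor, the set $\{P>P'\}$ is cut out by a half-space. If they also have the same list, their total variation distance is therefore at most $\varepsilon/2$. One representative for each record thus approximates every network to within $\varepsilon$, and a record has $(nq)^{O(1)}$ bits. $\square$

### 4.2. Markov models

Root the junction tree and number the cliques so that parents precede their children. Put $U_j=K_1\cup\dots\cup K_j$ and $M_j=K_j\cap U_{j-1}$, with $M_1=\emptyset$. For a semigraphoid, the Markov property together with (A1) and (A2) gives
$$(K_j\setminus M_j)\perp(U_{j-1}\setminus M_j)\mid M_j\qquad(j\ge2).\tag{6}$$
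In this subsection $0/0=0$.

**Lemma 4.** *$C_{\rm NI}(n,q,k)\le n^2q^{O(\sqrt k)}$ and $C_{\rm NI}(n,q,\infty)\le n^2\,2^{O(q)}$.*

**Proof.** By (1), (3) and (6), for nonempty $T\subseteq\mathbf X_N$,
$$Q(T)=\prod_j h_j(T^{\downarrow K_j}),\qquad h_j(B)=\frac{Q^{\downarrow K_j}(B)}{Q^{\downarrow M_j}(B^{\downarrow M_j})}\in[0,1].\tag{7}$$

For the first bound we use approximate inclusion–exclusion [9]. Put
$$D=\min\{k,\lceil\tfrac12\sqrt k\,\ln(8/\varepsilon)\rceil\}.$$
There is a polynomial $\varphi$ of degree at most $D$ with $\varphi(0)=0$ and $|\varphi(i)-1|\le\varepsilon/4$ for $i=1,\dots,k$. If $D=k$, interpolate. Otherwise take
$$\varphi(i)=1-\mathsf T_D\Big(\frac{k+1-2i}{k-1}\Big)\Big/\mathsf T_D\Big(\frac{k+1}{k-1}\Big),$$
where $\mathsf T_D$ is the Chebyshev polynomial. For $1\le i\le k$ the numerator has modulus at most one. The denominator is at least
$$\tfrac12\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^D\ge\tfrac12e^{2D/\sqrt k}\ge4/\varepsilon .$$

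Write $\varphi(i)=\sum_{l=1}^D\phi_l\binom il$. The coefficients are finite differences of $\varphi(0),\dots,\varphi(D)$, so $|\phi_l|\le2^{D+1}$. Taking the expectation of $\varphi(|R\cap A|)$ shows that, for $k$-additive $m$ and every event $A$,
$$\Big|Pl(A)-\sum_{T\subseteq A,\ 1\le|T|\le D}\phi_{|T|}\,Q(T)\Big|\le\varepsilon/4 .$$

This sum has at most $q^{nD}$ terms. By (7), it involves only the values $h_j(B)$ with $|B|\le D$, and there are at most $nq^D$ of those. If these values agree to within $\beta$ for two models, the distance of the models is at most
$$\varepsilon/2+2^{D+1}q^{nD}n\beta .$$
So it suffices to record $O(nD\log q)$ bits of each value. This proves the first bound.

For the second, let $a_j(B)=\sum_{B'\supseteq B}(-1)^{|B'\setminus B|}h_j(B')$ for nonempty $B$. These signed weights satisfy $\|a_j\|_1\le3^q\max|h_j|$. Comparing commonalities in (7) gives
$$m(A)=\sum_{A_1\bowtie\dots\bowtie A_n=A}\ \prod_ja_j(A_j)\qquad(A\ne\emptyset).$$
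If all values $h_j(B)$ of two models agree to within $\beta$, their masses therefore differ by at most $n3^{qn}\beta$ in $\ell_1$. It suffices to record $O(nq)$ bits of each of at most $n2^q$ values. $\square$

**Lemma 5.** *$C_{\rm JV}(n,q,k)=O(n^2G\log G)$, where $G=\min\{q^k,2^q\}$.*

**Proof.** By (4), (6) and induction on $j$, the random set $R$ is the join of its projections $B_j=R^{\downarrow K_j}$. A tuple $(B_1,\dots,B_n)$ whose projections to the separators agree has probability
$$\prod_j\frac{m^{\downarrow K_j}(B_j)}{m^{\downarrow M_j}(B_j^{\downarrow M_j})},$$
and the other tuples have probability zero.

Each ratio lies in $[0,1]$, and each $B_j$ has at most $G$ possible values. If all the ratios of two models agree to within $\beta$, the distance of the models is at most $G^nn\beta$. It suffices to record $O(n\log G)$ bits of each of at most $nG$ ratios. $\square$

## 5. Models without short descriptions

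### 5.1. A family of chains

Both lower bounds use one construction. Fix positive integers $k,d$, a finite ring $\mathbb F$ with $b\ge2$ elements, and coefficients $\alpha_{jt}\in\mathbb F$ for $j\le k$, $t\le d$. For $x\in\mathbb F^d$ define
$$s_{j0}=0,\qquad s_{jt}=\alpha_{jt}\,s_{j,t-1}+x_t .\tag{8}$$
Fix also probability distributions $P_0,P_1$ on $\{0,1\}^k$ with
$$P_0(0,\dots,0)-P_1(0,\dots,0)\ge0.45 .\tag{9}$$

The variables are $J$ with values in $\{1,\dots,k\}$, variables $S_1,\dots,S_d$ with values in $\mathbb F$, and a binary variable $Y$. The junction tree is the path with the $d$ cliques
$$JS_1S_2,\quad\dots,\quad JS_{d-1}S_d,\quad JS_dY .$$
Each clique has at most $kb^2$ configurations.

For a function $g:\mathbb F^d\to\{0,1\}$, draw $x$ uniformly from $\mathbb F^d$ and then draw $y$ from $P_{g(x)}$. Let $m_g$ be the law of
$$R=\{(j,s_{j1},\dots,s_{jd},y_j):\ j=1,\dots,k\}.$$
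This assignment is $k$-additive.

**Lemma 6.** *There are at least $2^{b^d/8}$ functions $g$ whose assignments $m_g$ have pairwise distances greater than $1/18$. In particular, the $\varepsilon$-cost of the family is at least $b^d/8$.*

**Proof.** By Hoeffding's inequality, at most a fraction $e^{-b^d/8}$ of all functions differ from a given one on less than a quarter of $\mathbb F^d$. A greedy choice therefore yields at least $e^{b^d/8}$ functions that pairwise differ on at least a quarter.

For two of them, name them $g,g'$ so that $E=\{x:g(x)=1,\ g'(x)=0\}$ contains at least an eighth of $\mathbb F^d$. By (8), any single point of $R$ determines $x$. Let $A$ consist of the points with $Y=1$ that determine an element of $E$. Then $R$ meets $A$ exactly when $x\in E$ and $y\ne0$. By (9),
$$Pl_g(A)-Pl_{g'}(A)\ge0.45/8>1/18>2\varepsilon.\qquad\square$$

### 5.2. Concepts consistent with marginalization

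**Lemma 7.** *Let $\perp$ be consistent with marginalization, and let $q\ge4k$ and $n\ge k$. Then $C_\perp(n,q,k)\ge\frac18\lfloor\sqrt{q/k}\rfloor^k$.*

**Proof.** Take $d=k$, and let $\mathbb F$ be the integers modulo $b=\lfloor\sqrt{q/k}\rfloor$. Put $\alpha_{jj}=0$, and $\alpha_{jt}=1$ for $t\ne j$. Let $P_0$ and $P_1$ be concentrated on $(0,\dots,0)$ and $(1,\dots,1)$. By Lemma 6, it suffices to show that every $m_g$ is $\perp$-Markov.

Consider the edge with sides $U=JS_1\cdots S_t$ and $V=JS_t\cdots S_dY$. Let $A$ be a focal element of any common extension of $m_g^{\downarrow U}$ and $m_g^{\downarrow V}$. Both $A^{\downarrow U}$ and $A^{\downarrow V}$ have exactly one point for each value of $J$. Hence $A=A^{\downarrow U}\bowtie A^{\downarrow V}$.

For $j\le t$ we have $s_{jt}=x_j+\dots+x_t$. So $A^{\downarrow JS_t}$ determines $x_1,\dots,x_t$, and these determine $A^{\downarrow U}$. Thus $A$ is a fixed function of $A^{\downarrow V}$, and $m_g$ is the only common extension. By consistency with marginalization, $m_g$ satisfies the statement of this edge. $\square$

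### 5.3. Non-interactivity

For NI, a few points of $R$ must reveal nothing about $g(x)$ through their values of $Y$. We need the following known fact [4,10]. The proof uses squares as interpolation nodes, as in [14].

**Lemma 8.** *If $k\ge12d^2$, there are distributions $P_0,P_1$ satisfying (9) that have the same marginal on every set of fewer than $d$ coordinates.*

**Proof.** Put $r=d-1$, $u_0=1$ and $u_i=4i^2$ for $1\le i\le r$. For every polynomial $f$ of degree less than $d$, Lagrange's formula gives
$$f(0)=\sum_{i=0}^r\lambda_if(u_i),\qquad\lambda_i=\prod_{l\ne i}\frac{u_l}{u_l-u_i}.$$
Here $\lambda_0>0$, and for $i\ge1$
$$|\lambda_i|=\frac1{4i^2-1}\cdot\frac{2\,(r!)^2}{(r-i)!\,(r+i)!}\le\frac2{4i^2-1}.$$
These bounds sum to at most one.

Move the terms with $\lambda_i<0$ to the left-hand side. Taking $f=1$ shows that both sides now have the same total weight, which is at most two. Dividing by it gives probability distributions $\pi_0,\pi_1$ on $[0,4d^2]$ with equal moments of all orders below $d$. Moreover, $\pi_0(0)\ge1/2$ and $\pi_1$ is supported on $[1,4d^2]$.

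To sample from $P_e$, where $e\in\{0,1\}$, draw $u$ from $\pi_e$ and then draw $k$ independent bits with mean $u/(4d^2)$. Given $u$, the probability of a pattern on fewer than $d$ coordinates is a polynomial in $u$ of degree less than $d$. So the marginals agree. Finally,
$$P_0(0,\dots,0)\ge\tfrac12,\qquad P_1(0,\dots,0)\le\big(1-\tfrac1{4d^2}\big)^k\le e^{-3}<0.05.\qquad\square$$

**Lemma 9.** *Let $k\ge12$, $q\ge4k^3$ and $n\ge d=\lfloor\sqrt{k/12}\rfloor$. Then $C_{\rm NI}(n,q,k)\ge\frac18q^{d/4}$.*

**Proof.** Let $b$ be the largest power of two with $kb^2\le q$. From $4kb^2>q\ge4k^3$ we get $b>k$, and then $b^4>4kb^2>q$.

Let $\mathbb F$ be the field with $b$ elements. Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb F$ and put $\alpha_{jt}=\alpha_j$. Then
$$s_{jd}=x_1\alpha_j^{d-1}+x_2\alpha_j^{d-2}+\dots+x_d ,$$
so any $d$ of the values $s_{1d},\dots,s_{kd}$ determine $x$. Take $P_0,P_1$ from Lemma 8. By Lemma 6, it suffices to show that every $m_g$ is NI-Markov.

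Fix a nonempty set $T\subseteq\{1,\dots,k\}$. Write $s_{Tt}=(s_{jt})_{j\in T}$ and $y_T=(y_j)_{j\in T}$. We claim that
$$s_{T1},\ \dots,\ s_{Td},\ y_T\tag{10}$$
is an ordinary Markov chain. Each $s_{Tt}$ is a function of its predecessor and of $x_t$, and $x_t$ is independent of the earlier terms. For the last term there are two cases. If $|T|<d$, the law of $y_T$ given $x$ does not depend on $x$. If $|T|\ge d$, then $s_{Td}$ determines $x$. In both cases this law is a function of $s_{Td}$, which proves the claim.

Now consider (3) for the edge with separator $JS_t$ and a nonempty set $A$. Suppose first that two distinct points of $A$ have the same value of $J$. They remain distinct after projection to at least one side of the edge. Since focal elements have one point for each value of $J$, both sides of (3) vanish.

Otherwise $A$ has exactly one point for each $j$ in some set $T$. The four commonalities in (3) are then the probabilities of prescribed values of the whole chain (10), of its $t$-th term, of its first $t$ terms, and of its terms from the $t$-th onwards. So (3) is the Markov property of (10). $\square$

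## 6. The cost of the axioms

**Theorem 2.** *Fix $0<\varepsilon\le1/40$.*

(i) *$C_\oplus(n,q)\le(nq)^{O(1)}$.*

(ii) *Every semigraphoid $\perp$ that respects factorization satisfies $C_\perp(n,q,k)\ge C_{\rm NI}(n,q,k)$ for all $n,q$ and all $k\le\infty$. If $k\ge12$, $q\ge4k^3$ and $n\ge\sqrt{k/12}$, then*
$$\tfrac18\,q^{\lfloor\sqrt{k/12}\rfloor/4}\ \le\ C_{\rm NI}(n,q,k)\ \le\ n^2q^{O(\sqrt k)} .$$

(iii) *If $q\ge4k$ and $n\ge k$, every concept $\perp$ consistent with marginalization satisfies*
$$C_\perp(n,q,k)\ge\tfrac18\big\lfloor\sqrt{q/k}\big\rfloor^k .$$
*For all $n,q,k$ we have $C_{\rm JV}(n,q,k)\le n^2\min\{q^{O(k)},2^{O(q)}\}$.*

(iv) *For $n=q$ and sufficiently large $q$, the bounds in Table 1 hold.*

**Proof.** ad (i). This is Lemma 3.

ad (ii). A finite union of closed balls is closed, so a class and its closure have the same $\varepsilon$-cost. By Theorem 1, the closure of the $k$-additive $\perp$-Markov assignments contains the $k$-additive NI-Markov assignments. This gives the first assertion. The second is Lemmata 4 and 9.

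ad (iii). These are Lemmata 5 and 7.

ad (iv). The first row is (i). The other upper bounds follow from Lemmata 4 and 5, since NI and JV have the respective properties. The lower bounds in the last column follow from (ii) and (iii), because $\lfloor\sqrt{q/k}\rfloor\ge q^{1/4}$ in the stated range. For the unrestricted lower bounds, take $k=\lfloor(q/4)^{1/3}\rfloor$ in (ii) and $k=\lfloor q/4\rfloor$ in (iii). $\square$

In probability theory, a Markov model on a junction tree always factorizes over the cliques. For NI this fails even approximately, and even if hidden variables and much larger factors are allowed. Say that a network has *size at most $t$* if it has at most $t$ factors, each on a frame of at most $t$ points.

**Corollary 2.** *For sufficiently large $q$ there is an NI-Markov assignment, on a path of at most $q$ cliques with at most $q$ configurations each, with the following property. Every network whose marginal is within distance $1/80$ of it has size $2^{\Omega(q^{1/6})}$, whatever its structure and its hidden variables.*

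**Proof.** Take the family of Lemma 9 with $k=\lfloor(q/4)^{1/3}\rfloor$. Hidden variables that have one value, or occur in no factor, may be discarded. The structure of a network of size at most $t$ can then be specified in $(tq)^{O(1)}$ bits.

Marginalization does not increase distances. So by Lemma 3, the marginals of all these networks form a class of $1/80$-cost $(tq)^{O(1)}$. If each $m_g$ were within $1/80$ of this class, the family would have $1/40$-cost $(tq)^{O(1)}$. By Lemma 6, its cost is $2^{\Omega(q^{1/6})}$. $\square$

The same bounds govern learning from data.

**Corollary 3.** *Suppose the structure is known and the data are independent focal elements drawn from $m$. Consider the number of observations needed to estimate $Pl$ to within distance $1/40$ with probability at least $2/3$. In the worst case, it obeys the bounds of Table 1 under the same assumptions.*

**Proof.** For the upper bounds we use a minimum distance estimate as in [17]. Take a family of $2^C$ set functions approximating the class to within $\varepsilon=1/200$. For each pair of them, choose an event on which their distance is attained. By Hoeffding's inequality, $O(C+1)$ observations estimate the plausibilities of all the chosen events to within $\varepsilon$, with probability at least $2/3$.

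Select the member of the family with the least maximal deviation from these estimates. A member within $\varepsilon$ of $Pl$ has deviation at most $2\varepsilon$, and hence so does the selected one. The two are within $4\varepsilon$ of each other, so the error is at most $5\varepsilon=1/40$.

For the lower bounds, draw $g$ uniformly from the functions of Lemma 6. An estimate with error below $1/36$ identifies $g$. Each observation is a function of one bit $g(x)$ and of randomness independent of $g$. Once this randomness and that of the estimator are fixed, $t$ observations allow at most $2^t$ outputs. Success with probability at least $1/2$ therefore requires $t\ge b^d/8-1$.

This settles the families of Lemmata 7 and 9. For an arbitrary semigraphoid respecting factorization, replace the finitely many $m_g$ by the approximations of Theorem 1. For fixed $t$, both the plausibilities and the laws of the data converge. An estimator with error $1/40$ and success probability $2/3$ for sufficiently close approximations thus has error below $1/36$, with probability at least $1/2$, for the $m_g$ themselves. $\square$

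## 7. Conclusions

Each of the two established concepts is optimal for the requirement it meets. Among semigraphoids that respect factorization, non-interactivity has the least cost for all values of the parameters, and it is contained in every closed one. Among concepts consistent with marginalization, that of Jiroušek and Vejnarová has the least cost up to a constant factor in the exponent, in the ranges of Table 1. In the worst case, neither requirement is compatible with descriptions polynomial in the size of the probabilistic tables. Networks do have such descriptions.

Two limitations remain. The matching orders for non-interactivity assume a bound on the size of the joint focal elements. Without it, we know only that the cost lies between $2^{\Omega(q^{1/6})}$ and $2^{O(q)}$. Also, the upper bounds concern storage and data, and we make no claim about the time needed to find a description or to compute with it.
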